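\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}

\title{Multivariate saddlepoint approximations for convex sets in growing dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a saddlepoint approximation to the probability, unconditional or conditional, that a sum of $n$ independent and identically distributed random vectors in $\R^d$ lies in a convex set. For log-concave summands and $n\ge Cd$, its relative error is at most $Cd/n$, where $C$ is an absolute constant. The bound holds for every convex set of positive probability, however far in the tail, and its order is attained by orthants. For a fixed continuous or lattice distribution, not necessarily log-concave, the formula has relative error $O(n^{-1})$ over compact ranges. These results extend the approximation theorem of Kolassa and Li, which concerns orthants, a fixed dimension and a compact set of thresholds.
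\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent copies of a random vector $X$ in $\R^d$, and let $S$ be their sum. This paper gives a saddlepoint approximation $\hat Q(A)$ to $P(S\in A)$, where $A$ is an orthant or any other convex set, together with a formula for conditional probabilities. The approximation is one multivariate normal probability multiplied by an exponential factor. Our main result is that, if $X$ has a log-concave density, then
\begin{equation}\label{main}
\Bigl|\log\frac{P(S\in A)}{\hat Q(A)}\Bigr|\le \frac{Cd}{n}\qquad\text{for } n\ge Cd,
\end{equation}
with an absolute constant $C$. The constant does not depend on the dimension, the distribution, the shape of $A$ or the distance of $A$ from the mean. The order $d/n$ is attained. Without log-concavity, a bound of the same order holds under local conditions on the cumulant generating function, and these also cover rectangles for lattice variables.

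Daniels \cite{Da} introduced the saddlepoint approximation to a density. Lugannani and Rice \cite{LR} gave the corresponding univariate tail formula, and Skovgaard \cite{Sk} gave its conditional version. The relative error is usually controlled only on compact sets. Jensen \cite{Je} showed that log-concavity yields uniformity over the whole range in one dimension, and Barndorff-Nielsen and Kl\"uppelberg \cite{BK} studied the extreme tails of multivariate saddlepoint densities.

Wang \cite{Wa} treated bivariate tail probabilities, and Kolassa \cite{Ko} treated orthants in any fixed dimension under a positivity restriction. Kolassa and Li \cite{KL} extended the Lugannani--Rice formula to orthants, for continuous and lattice variables, with or without conditioning. They give a relative error of $O(n^{-1})$, with a constant that depends on the dimension, the distribution and a compact set containing the threshold. Theirs is the result improved here. A different formula is needed for this: we show in Section~\ref{s5} that the terms they retain lose relative accuracy once $d$ is of order $\sqrt n$.

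For more general sets in fixed dimension, Ney \cite{Ne} introduced dominating points, and Iltis \cite{Il} found sharp asymptotics that depend on the local shape of the boundary. Robinson, H\"oglund, Holst and Quine \cite{RHHQ} integrated tilted Edgeworth expansions over general sets. Anade, Gorce, Mary and Perlaza \cite{AGMP} combined tilting with a normal approximation and a Berry--Esseen bound.

Tang and Reid \cite{TR} allowed the dimension to grow, and obtained a relative error for densities that is $O(d^4/n)$ under their most general assumptions. Katsevich \cite{Ka} reduced this to $O(d^2/n)$ and verified his conditions for log-concave laws. Katsevich and Katsevich expanded high-dimensional Laplace integrals whose minimum is interior \cite{KK2} or lies on a smooth boundary \cite{KK1}. Chernozhukov and Chetverikov \cite{CC} bounded the relative error of the normal approximation over rectangles. They allow much larger $d$, but work in a moderate deviation range. We know of no earlier bound for multivariate tail probabilities that has order $d/n$, or that is uniform over all convex sets and all log-concave laws.

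The main device below is the choice of tilt. We tilt neither to the vertex of the orthant nor to the dominating point. We require the tilted mean to equal the mean of the approximating normal law restricted to $A$. The remainder is then averaged against a centered, strongly log-concave law, and Poincar\'e inequalities bound it without reference to the boundary of $A$.

Several ingredients come from elsewhere. Moment matching followed by a cumulant correction is familiar from expectation propagation \cite{Mi,OPW}. Our treatment of the inversion integral follows \cite{Ka}, where the phase is bounded by the Brascamp--Lieb inequality and the modulus by interpolation; we use different norms on the derivatives. Repeated use of a Poincar\'e inequality after subtracting a polynomial is the idea behind Fathi's higher-order Stein kernels \cite{Fa}. The advantage of keeping corrections in the exponent is explained in \cite{KK2}. The constant in \eqref{main} is absolute because of the recent proof of the Kannan--Lov\'asz--Simonovits conjecture \cite{BKL}. If Klartag's earlier bound \cite{Kl} is used instead, our proof loses only a power of $\log d$.

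Section~\ref{s2} defines the approximation and proves the estimates common to all cases. The error bounds are in Section~\ref{s3}, and conditional probabilities are treated in Section~\ref{s4}. Section~\ref{s5} contains four examples, the first of which shows that \eqref{main} is sharp.

\section{Multivariate framework}\label{s2}

Write $K(\theta)=\log Ee^{\theta\T X}$. We assume that $\Theta=\{K<\infty\}$ is open and that the convex hull of the support of $X$ has nonempty interior $\mathcal X$. Primes denote arrays of derivatives. Under the exponentially tilted law $P_\theta$, the sum $S$ has mean $\mu_\theta=nK'(\theta)$ and covariance $V_\theta=nK''(\theta)$. The $N(\mu,V)$ density is $\phi(\cdot\,;\mu,V)$, and $\phi$ alone is the standard normal density on $\R^d$.

For a real or complex array $T$, let $|T|$ be the square root of the sum of the squared moduli of its entries. Let $\langle\cdot,\cdot\rangle$ be the sum of entrywise products. Contraction of a symmetric array with a vector $u$ or a matrix $M$ is written $T[u]$ or $T[M]$, and $T[u,v]=T[u][v]$. The operator norm of $M$ is $\|M\|$.

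To treat unconditional and conditional probabilities together, we consider sets
\begin{equation}\label{sets}
A=A_0\times\{t\},\qquad A_0\subseteq\R^{d_0},\quad t\in\R^{d-d_0},\quad 1\le d_0\le d,
\end{equation}
where $A_0$ is closed and convex with nonempty interior. Integrals over $A$ are taken over the first $d_0$ coordinates.

In the \emph{continuous case}, $Q(A)$ is the integral over $A$ of the continuous density of $S$, which exists under the conditions below, and we put $\omega\equiv1$. In the \emph{lattice case}, $X$ and $t$ have integer coordinates, $A_0$ is a product of intervals whose finite endpoints lie in $\Z+\frac12$, and
\[
Q(A)=P(S\in A),\qquad \omega(\theta)=\prod_{j=1}^{d_0}\frac{\theta_j}{2\sinh(\theta_j/2)}.
\]
In both cases $Q(A)=P(S\in A)$ when $d_0=d$.

Let $\nu_\theta$ be the probability law on $A$ with density proportional to $e^{-\theta\T x}\phi(x;\mu_\theta,V_\theta)$. This is $N(m_\theta,V_\theta)$ restricted to $A$, where $m_\theta=\mu_\theta-V_\theta\theta$. We call $\hat\theta$ a \emph{centered saddlepoint} if it solves
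\begin{equation}\label{sp}
\int x\,\nu_\theta(dx)=nK'(\theta).
\end{equation}
With $\mu$, $V$, $m$ and $\nu$ evaluated at $\hat\theta$, the approximation is $\hat Q(A)=Q_0e^{\Delta}$, where
\begin{align}
Q_0&=\omega(\hat\theta)\exp\bigl\{nK(\hat\theta)-\hat\theta\T\mu+\tfrac12\hat\theta\T V\hat\theta\bigr\}\int_A\phi(x;m,V)\,dx,\label{Q0}\\
\Delta&=\frac n6\int K'''(\hat\theta)[y,y,y]\,\nu(dx),\qquad y=V^{-1}(x-\mu).\label{Delta}
\end{align}
Only a normal integral and its derivatives are required. Indeed, put $\ell(m)=\log\int_A\phi(x;m,V)\,dx$ and differentiate with $V$ held fixed. Then \eqref{sp} reads $\ell'(m)=\hat\theta$, and $\Delta=\frac n6\langle K'''(\hat\theta),\ell'''(m)\rangle$. The formula is exact for normal $X$.

We next state the local conditions. For symmetric arrays with three and four indices, respectively, define
\[
\|T\|_*=\sup_{|u|\le1}|T[u]|,\qquad
\|T\|_*=\max\Bigl\{\sup_{|u|\le1}|T[u]|,\ d^{-1/2}\sup_{\|M\|\le1}|T[M]|\Bigr\},
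\]
with $u$ and $M$ real. In both cases $|T|\le\sqrt d\,\|T\|_*$. Given $\theta\in\Theta$, put $\Sigma=K''(\theta)$, $Y=\Sigma^{-1/2}(X-K'(\theta))$ and
\[
k(s)=\log E_\theta e^{s\T Y},\qquad \rho_s(v)=|E_\theta e^{(s+iv)\T Y}|/E_\theta e^{s\T Y}.
\]
Let $D=\R^d$ in the continuous case and $D=\Sigma^{1/2}[-\pi,\pi]^d$ in the lattice case. For $L\ge2$, we call $\theta$ \emph{$L$-regular} if the following hold.
\begin{itemize}
\item[(i)] For complex $|s|<1/L$, the expectation $E_\theta e^{s\T Y}$ exists and is nonzero, $\|k'''(s)\|_*\le L$ and $\|k''''(s)\|_*\le L$.
\item[(ii)] For real $|s|<1/L$, we have $\rho_s(v)\le\exp\{-\min(|v|^2,1)/L\}$ on $D$, and $\int_D\rho_s(v)^{Ld}\,dv\le(L/d)^{d/2}$.
\item[(iii)] In the lattice case, $\Sigma\ge I/L$.
\end{itemize}

Unless stated otherwise, $C$ and $c$ are positive constants, varying from line to line, such that $C$ and $1/c$ are at most an absolute power of $L$. The same applies to the constants in $O(\cdot)$. We assume $n\ge Cd$, with $C$ as large as is needed. Thus $e^{Cd-cn}\le e^{-cn/2}=O(d/n)$. Finally, put
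\[
r=1/(8L),\qquad \ball=\{z\in\R^d:|z|\le r\sqrt n\}.
\]

The first three lemmas concern integration against strongly log-concave laws.

\begin{lem}\label{l1}
Let $B\subseteq\R^d$ be closed and convex. Let $Z$ have density proportional to $e^{-U}$ on $B$, relative to Lebesgue measure on the affine hull of $B$. Suppose that $U''\ge\beta I$ on $B$, where $\beta>0$, and let $z_0$ minimize $U$ on $B$. Then $\Var F(Z)\le\beta^{-1}E|F'(Z)|^2$ for smooth $F$. Moreover, $|Z-z_0|$ is stochastically at most $\beta^{-1/2}|N|$, where $N$ is standard normal in $\R^d$.
\end{lem}

\begin{proof}
The first assertion is the Brascamp--Lieb inequality \cite{BL}. For the second, put $U=\infty$ outside $B$. Along each ray from $z_0$, the function $U(z)-\beta|z-z_0|^2/2$ is convex with nonnegative initial slope, so it is nondecreasing. The density of $\beta^{1/2}|Z-z_0|$ is therefore a nonincreasing function times the chi density with $\dim B\le d$ degrees of freedom.
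\end{proof}

We mostly use the inequality in the form
\begin{equation}\label{P}
\Var F(Z)\le2E|F'(Z)|^2,
\end{equation}
applied entrywise when $F$ is an array. Under \eqref{P}, the covariance $\Gamma$ and the third moment array $\kappa$ of $W=Z-EZ$ satisfy
\begin{equation}\label{mom}
\|\Gamma\|\le2,\qquad|\kappa|\le6\sqrt d.
\end{equation}
The second bound holds because, for $|u|=1$ and symmetric $M$,
\[
\langle\kappa[u],M\rangle^2\le\Var(u\T W)\Var(W\T MW)\le16E|MW|^2\le32|M|^2.
\]

\begin{lem}\label{l2}
Let $Z\in\ball$ satisfy \eqref{P} and $|EZ|\le2$. For a smooth real function $h$ on $\ball$, put $\Lambda_2=\sup|h''|$, $\Lambda_3=\sup\|h'''\|_*$ and $\Lambda_4=\sup\|h''''\|_*$.
\begin{itemize}
\item[(a)] $|Eh(Z)-h(EZ)|\le\sqrt d\,\Lambda_2$.
\item[(b)] If $h'$ and $h''$ vanish at $0$, then $\Var h(Z)\le Cd\Lambda_3^2$.
\item[(c)] If $h$, $h'$, $h''$ and $h'''$ vanish at $0$, then $|Eh(Z)|\le Cd\Lambda_4$.
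\end{itemize}
\end{lem}

\begin{proof}
Write $\bar z=EZ$ and $W=Z-\bar z$. We have
\begin{equation}\label{ftc}
Eh(Z)-h(\bar z)=\int_0^1E\,W\T h'(\bar z+\tau W)\,d\tau.
\end{equation}
The integrand is a sum of covariances. By the Cauchy--Schwarz inequality and \eqref{P}, its modulus is at most $\sqrt{2d}\cdot\sqrt2\,\tau\Lambda_2$. This proves (a).

In (b), we have $|h''(z)|\le\Lambda_3|z|$ and $|h'(\bar z)|\le2\Lambda_3$. Applying (a) to $u\T h'$ for unit vectors $u$ gives $|Eh'(Z)|\le(2+\sqrt d)\Lambda_3$. Two applications of \eqref{P} now give
\[
\Var h(Z)\le2|Eh'(Z)|^2+4E|h''(Z)|^2\le Cd\Lambda_3^2.
\]

In (c), we have $|h'''(z)|\le\Lambda_4|z|$, and integration gives $|h(\bar z)|+|h''(\bar z)|+|h'''(\bar z)|\le C\Lambda_4$. By \eqref{mom}, the cubic Taylor polynomial of $h$ at $\bar z$ has expectation $O(\sqrt d\,\Lambda_4)$. Let $g$ be $h$ minus this polynomial. Fix $\tau\in[0,1]$ and put $F(w)=g'(\bar z+\tau w)$. By \eqref{ftc}, it suffices to show that $EW\T F(W)=O(d\Lambda_4)$. Define
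\[
F_0(w)=F(w)-\{EF'(W)\}[w]-\tfrac12\{EF''(W)\}[w,w].
\]
Then
\[
EW\T F(W)=EW\T F_0(W)+\tau E\langle g''(\bar z+\tau W),\Gamma\rangle+\tfrac12\tau^2E\langle g'''(\bar z+\tau W),\kappa\rangle .
\]
Both $F_0'(W)$ and $F_0''(W)$ have mean zero. Three applications of \eqref{P} therefore give $E|F_0-EF_0|^2\le8E|F'''|^2\le8d\Lambda_4^2$, so the first term has modulus at most $4d\Lambda_4$. The function averaged in the second term vanishes at $W=0$. Its Hessian is $\tau^2g''''[\Gamma]$, and $|g''''[\Gamma]|\le2\sqrt d\,\Lambda_4$. By (a), that term has modulus at most $2d\Lambda_4$. The third term is $O(d\Lambda_4)$ by \eqref{mom}, since $|g'''(\bar z+\tau W)|\le\Lambda_4|W|$.
\end{proof}

\begin{lem}\label{l3}
Let $Z$ have density proportional to $e^{-U}$ on a closed convex subset of $\ball$, with $|EZ|\le1$. Let $R=h+\alpha$, where $h'(0)=0$ and $h''(0)=0$. Suppose that on $\ball$
\[
\|h'''\|_*\le C/\sqrt n,\qquad|\alpha'|\le C\sqrt{d/n},\qquad U''-\tau R''\ge I/2\quad(0\le\tau\le1).
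\]
Then $\log Ee^{R(Z)}=ER(Z)+O(d/n)$.
\end{lem}

\begin{proof}
Let the subscript $\tau$ refer to the law of $Z$ reweighted by $e^{\tau R}$. This law satisfies \eqref{P} by Lemma~\ref{l1}. As long as $|E_\tau Z|\le2$, Lemma~\ref{l2}(b) and \eqref{P} give $\Var_\tau R\le Cd/n$, and hence
\[
\Bigl|\frac{d}{d\tau}E_\tau Z\Bigr|=|\Cov_\tau(Z,R)|\le(2\Var_\tau R)^{1/2}\le\tfrac12 .
\]
It follows that $|E_\tau Z|$ does not reach $2$ on $[0,1]$. The second derivative of $\log Ee^{\tau R}$ is $\Var_\tau R$, and Taylor's formula completes the proof.
\end{proof}

The next two lemmas describe the tilted law at an $L$-regular point $\theta$. By (i), $\|k''(s)-I\|\le1/4$ for real $|s|\le2r$. For $|\xi|\le r$, the map $s\mapsto\xi+s-k'(s)$ is thus a contraction of that ball. Its fixed point $s(\xi)$ solves $k'(s)=\xi$ and satisfies $|s(\xi)|\le4|\xi|/3$. Define
\[
J(\xi)=\xi\T s(\xi)-k(s(\xi)),\qquad a(\xi)=\tfrac12\log\det J''(\xi).
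\]
Then $J'(\xi)=s(\xi)$, and $J''(\xi)=k''(s(\xi))^{-1}$ lies between $\frac45I$ and $\frac43I$. Also $J''(0)=I$ and $J'''(0)=-k'''(0)$.

\begin{lem}\label{l4}
For $|\xi|\le r$, we have $\|J'''\|_*+\|J''''\|_*\le C$ and $|a'|+|a''|\le C\sqrt d$.
\end{lem}

\begin{proof}
Put $s=s(\xi)$, $H=J''(\xi)$, $G=H^{-1}$ and $T=J'''(\xi)$. Differentiation gives
\begin{align*}
T[u_1,u_2,u_3]&=-k'''(s)[Hu_1,Hu_2,Hu_3],\\
J''''[u_1,\dots,u_4]&=-k''''(s)[Hu_1,\dots,Hu_4]+\textstyle\sum T[u_1,u_2]\T G\,T[u_3,u_4],
\end{align*}
where the sum is over the three pairings of the arguments. The terms involving $k$ have bounded $\|\cdot\|_*$ norm by (i). Note that $|T[M]|\le\|T\|_*|M|$ for every matrix $M$.

Consider one term of the sum. Contracting it with a unit vector $u$ gives an array of norm at most $|T[u]|\,\|G\|\,\|T\|_*\le C$. Now let $\|M\|\le1$, so that $|M|\le\sqrt d$. Contraction with $M$ over a paired couple of indices gives $T[G\,T[M]]$, of norm at most $C\sqrt d$. Contraction over one index from each pair gives the bilinear form $(u,v)\mapsto\tr(M\T T[u]GT[v])$. This has operator norm at most $C$, and hence norm at most $C\sqrt d$. Thus $\|J''''\|_*\le C$.

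The same estimates apply to $a'=\frac12T[G]$ and to
\[
a''[u,v]=\tfrac12J''''[G][u,v]-\tfrac12\tr(GT[u]GT[v]).\qedhere
\]
\end{proof}

Let $f$ be the density of $V_\theta^{-1/2}(S-\mu_\theta)$ under $P_\theta$. In the lattice case, let $f$ be the mass function of this vector multiplied by $(\det V_\theta)^{1/2}$, and restrict its argument to the standardized lattice.

\begin{lem}\label{l5}
At an $L$-regular point,
\begin{align}
f(z)&=(2\pi)^{-d/2}\exp\{-nJ(z/\sqrt n)+a(z/\sqrt n)+O(d/n)\},&&z\in\ball,\label{local}\\
f(z)&\le\exp(Cd-c\sqrt n\,|z|),&&|z|\ge r\sqrt n/2.\label{far}
\end{align}
\end{lem}

\begin{proof}
For real $|s|<1/L$, condition (ii) justifies Fourier inversion after a further tilt by $s$:
\begin{equation}\label{inv}
f(z)=\frac{e^{nk(s)-\sqrt n\,s\T z}}{(2\pi)^d}\int_{\sqrt nD}\Bigl\{\frac{E_\theta e^{(s+iv/\sqrt n)\T Y}}{E_\theta e^{s\T Y}}\Bigr\}^ne^{-iv\T z}\,dv .
\end{equation}
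The domain contains $\ball$, by (iii) in the lattice case. By (ii), the integral of the modulus outside $\ball$ is at most
\[
(Ln/d)^{d/2}\exp\{-(n-Ld)r^2/L\}\le e^{-cn}.
\]
Here we used $\frac d2\log(Ln/d)\le n\sqrt{Ld/n}$. The integral of the modulus over $\ball$ is at most $(\pi L)^{d/2}$. Taking $s=rz/(2|z|)$ and using $k(s)\le\frac58|s|^2$ proves \eqref{far}.

For \eqref{local}, take $s=s(z/\sqrt n)$ and $G=k''(s)$. On $\ball$ the integrand in \eqref{inv} is $\exp(-\frac12v\T Gv+h_1+ih_2)$, where $h_1$ and $h_2$ are real and
\[
h_1(v)+ih_2(v)=n\{k(s+iv/\sqrt n)-k(s)\}-iv\T z+\tfrac12v\T Gv .
\]
The function $h_1$ is even and $h_2$ is odd. Both vanish at $0$ together with their first two derivatives, and $h_1'''(0)=0$. By (i), $\|h_j'''\|_*\le L/\sqrt n$ and $\|h_j''''\|_*\le L/n$. In particular, $|h_1''|\le Lr=1/8$ on $\ball$.

Let $E_0$ refer to $N(0,G^{-1})$ conditioned on $\ball$, an event of probability $1-O(e^{-cn})$. Let $E_1$ refer to this law reweighted by $e^{h_1}$. Both laws are symmetric and satisfy \eqref{P}, since $G\ge\frac34I$. The integral over $\ball$ equals
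\[
(2\pi)^{d/2}(\det G)^{-1/2}\{1-O(e^{-cn})\}\,(E_0e^{h_1})\,(E_1\cos h_2).
\]
Lemmas~\ref{l3} and \ref{l2}(c) give $\log E_0e^{h_1}=O(d/n)$. Since $E_1h_2=0$, Lemma~\ref{l2}(b) gives $1-E_1\cos h_2\le\frac12E_1h_2^2=O(d/n)$. Finally, $(2\pi)^{d/2}(\det G)^{-1/2}\ge1$, so the part outside $\ball$ contributes a relative error $O(e^{-cn})$.
\end{proof}

\section{Approximation of multivariate probabilities}\label{s3}

We first bound the error at a regular centered saddlepoint. We then show that a centered saddlepoint exists, and finally verify regularity. Unconditional probabilities correspond to $d_0=d$, but we allow $d_0<d$ for use in Section~\ref{s4}.

\begin{thm}\label{t1}
There is an absolute constant $c_0$ with the following property, in both the continuous and the lattice case. If $\hat\theta$ is an $L$-regular solution of \eqref{sp} and $n\ge L^{c_0}d$, then
\[
|\log\{Q(A)/\hat Q(A)\}|\le L^{c_0}d/n .
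\]
\end{thm}

\begin{proof}
We use the notation of Section~\ref{s2} at $\hat\theta$. Let $B$ be the image of $A$ under $x\mapsto z=V^{-1/2}(x-\mu)$, and let the law of $Z$ be the image of $\nu$. Its density on $B$ is proportional to $e^{-U}$, where $U(z)=\lambda\T z+|z|^2/2$ and $\lambda=V^{1/2}\hat\theta$. Equation \eqref{sp} says that $EZ=0$. Moreover,
\[
\Delta=Eq(Z),\qquad q(z)=k'''(0)[z,z,z]/(6\sqrt n),
\]
and $|\Delta|\le Cd/\sqrt n$ by \eqref{mom}.

\emph{The outer region.} Let $\Omega=\{|z|\ge r\sqrt n/2\}$. We claim that
\begin{equation}\label{tail}
E[w(Z)/\phi(Z);\,Z\in\Omega]\le e^{-cn}
\end{equation}
whenever $0\le w(z)\le\exp(Cd-c\sqrt n|z|)$ on $\Omega$.

Let $z_0$ minimize $U$ on $B$. Lemma~\ref{l1} and $EZ=0$ give $|z_0|\le\sqrt d$. For $z\in\Omega$, the distance $\varrho=|z-z_0|$ satisfies $\varrho\ge r\sqrt n/4$ and $\varrho/2\le|z|\le\varrho+\sqrt d$. Hence, for a constant $c_1\le r/4$ of the same kind as $c$,
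\[
\frac{w(z)}{\phi(z)}1_\Omega(z)\le\exp(Cd+\varrho^2/2-c_1\sqrt n\,\varrho)\,1\{\varrho\ge r\sqrt n/4\}.
\]
The right side is nondecreasing in $\varrho$. By Lemma~\ref{l1}, its expectation is at most
\[
e^{Cd}\int_{|y|\ge r\sqrt n/4}e^{-c_1\sqrt n|y|}\,dy\le e^{Cd-c_1rn/8}\int_{\R^d}e^{-\sqrt d|y|}\,dy\le2^de^{Cd-c_1rn/8}.
\]
This proves \eqref{tail}.

Let $E_0$ denote expectation given $Z\in\ball$. Taking $w=(1+|z|^3)\phi$ in \eqref{tail} shows that
\begin{equation}\label{trunc}
P(Z\in\Omega)+|E_0Z|+|E_0q(Z)-\Delta|=O(e^{-cn}).
\end{equation}

\emph{The inner region.} For $|\xi|\le r$, put
\[
b(\xi)=\log\omega(\hat\theta+\Sigma^{-1/2}J'(\xi))-\log\omega(\hat\theta).
\]
This is zero in the continuous case. In the lattice case, $-\log\omega$ is the cumulant generating function of the uniform law on $[-\frac12,\frac12]^{d_0}$. Its gradient and its diagonal Hessian thus have entries bounded by $1$. The chain rule, (iii) and Lemma~\ref{l4} give $|b'|+|b''|\le C\sqrt d$. On $\ball$, define
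\[
h(z)=|z|^2/2-nJ(z/\sqrt n),\qquad\alpha(z)=(a+b)(z/\sqrt n),\qquad R=h+\alpha.
\]
By Lemma~\ref{l4},
\[
\|h'''\|_*\le C/\sqrt n,\quad\|h''''\|_*\le C/n,\quad|\alpha'|\le C\sqrt{d/n},\quad|\alpha''|\le C\sqrt d/n.
\]
Also $U''-\tau R''=(1-\tau)I+\tau J''-\tau\alpha''\ge I/2$. The function $h-q$ vanishes at $0$ together with its first three derivatives, so $E_0(h-q)=O(d/n)$ by Lemma~\ref{l2}(c). Since $\alpha(0)=0$, Lemma~\ref{l2}(a) and \eqref{trunc} give $E_0\alpha=O(d/n)$. Lemma~\ref{l3} and \eqref{trunc} now yield
\begin{equation}\label{inner}
E[e^{R(Z)};\,Z\in\ball]=\exp\{\Delta+O(d/n)\}.
\end{equation}

\emph{The continuous case.} Undoing the tilt gives $Q(A)/Q_0=E[f(Z)/\phi(Z)]$. On $\ball$ we have $f/\phi=e^{R+O(d/n)}$, by \eqref{local}. Outside $\ball$ we use \eqref{far} and \eqref{tail}. Thus
\begin{equation}\label{end}
Q(A)/Q_0=\exp\{\Delta+O(d/n)\}+O(e^{-cn}).
\end{equation}
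Since $|\Delta|\le Cd$, the last term can be absorbed into the first. This proves the theorem in the continuous case.

\emph{The lattice case.} The set $A$ is tiled by $d_0$-dimensional unit cubes centered at its lattice points. On the standardized image of each cube, let $\bar f$ equal the value of $f$ at the center. For the cube centered at $x$ and any $\theta$,
\begin{equation}\label{cube}
\int e^{-\theta\T(y-x)}\,dy=1/\omega(\theta).
\end{equation}
It follows that $Q(A)/Q_0=E[\bar f(Z)/\phi(Z)]$.

By (iii), a standardized cube has diameter at most $\sqrt{Ld/n}\le1$. Consider one that is contained in $\ball$. Let $z_1$ and $z$ be the images of its center $x$ and of another of its points $y$, and put $\theta_1=\hat\theta+\Sigma^{-1/2}J'(z_1/\sqrt n)$. Taylor's formula gives $\alpha(z)=\alpha(z_1)+O(d/n)$ and
\[
nJ(z/\sqrt n)=nJ(z_1/\sqrt n)+(\theta_1-\hat\theta)\T(y-x)+O(d/n).
\]
By \eqref{local}, therefore,
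\[
\phi(z)e^{R(z)}=f(z_1)\,\frac{\omega(\theta_1)}{\omega(\hat\theta)}\exp\{-(\theta_1-\hat\theta)\T(y-x)+O(d/n)\}.
\]
Multiply by $e^{-\hat\theta\T(y-x)}$ and integrate using \eqref{cube}. The result is $e^{O(d/n)}f(z_1)/\omega(\hat\theta)$. Hence the expectations of $\bar f/\phi$ and $e^R$ over this cube agree up to a factor $e^{O(d/n)}$.

The remaining cubes lie in $\Omega$. On them, both $\bar f$ and $\phi e^R1_\ball$ are at most $\exp(Cd-c\sqrt n|z|)$. For the first this follows from \eqref{far}. For the second it follows from $J(\xi)\ge\frac25|\xi|^2$ and $|\alpha|\le C\sqrt d$. Now \eqref{tail} and \eqref{inner} give \eqref{end} again.
\end{proof}

Equation \eqref{sp} can be solved by iteration from Ney's dominating point \cite{Ne}, whose construction we recall. For compact $\mathcal C\subset\mathcal X$, put
\[
\mathcal T(\mathcal C)=\{\theta:K(\theta)\le\theta\T x\text{ for some }x\in\mathcal C\}\subset\Theta.
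\]
This set is closed, because $K$ is lower semicontinuous. By compactness, there is $\delta>0$ such that $P\{u\T(X-x)>\delta\}>\delta$ for all unit vectors $u$ and all $x\in\mathcal C$. Hence $K(\theta)-\theta\T x\ge\delta|\theta|+\log\delta$, and $\mathcal T(\mathcal C)$ is compact.

Suppose that $A$ meets $n\mathcal C$, and put $\sigma(\theta)=\inf_{x\in A}\theta\T x$. The function $\sigma-nK$ is concave and upper semicontinuous. It vanishes at $0$ and is negative outside $\mathcal T(\mathcal C)$, so it has a maximizer $\theta_0\in\mathcal T(\mathcal C)$. By concavity, $\sigma(\theta)-\sigma(\theta_0)\le\mu_{\theta_0}\T(\theta-\theta_0)$ for all $\theta$. Taking $\theta=0$ and $\theta=2\theta_0$ gives $\sigma(\theta_0)=\theta_0\T\mu_{\theta_0}$. Thus $\sigma(\theta)\le\theta\T\mu_{\theta_0}$ for all $\theta$, and by separation
\begin{equation}\label{dom}
\mu_{\theta_0}\in A,\qquad\theta_0\T(x-\mu_{\theta_0})\ge0\quad\text{for }x\in A.
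\end{equation}

\begin{prop}\label{p1}
Suppose that $\theta_0$ is $L$-regular and $n\ge Cd$. Then the iteration
\begin{equation}\label{iter}
nK'(\theta_{j+1})=\int x\,\nu_{\theta_j}(dx),\qquad j\ge0,
\end{equation}
is well defined and converges geometrically to a solution $\hat\theta$ of \eqref{sp}. This solution satisfies $|K''(\theta_0)^{1/2}(\hat\theta-\theta_0)|\le3\sqrt{d/n}$.
\end{prop}

\begin{proof}
Standardize at $\theta_0$, and define $B$ and $\lambda$ as in the last proof. By \eqref{dom}, $0\in B$ and $\lambda\T z\ge0$ on $B$. For $|y|\le2\sqrt d$, put $F(y)=nJ(y/\sqrt n)$ and $\theta(y)=\theta_0+\Sigma^{-1/2}s(y/\sqrt n)$. In the standardized coordinates, $\mu_{\theta(y)}$ becomes $y$. The law $\nu_{\theta(y)}$ becomes the law on $B$ with density proportional to $e^{-U_y}$, where
\[
U_y(z)=\lambda\T z+F'(y)\T(z-y)+\tfrac12F''(y)[z-y,z-y].
\]
Let $Z$ have this law, and put $\Psi(y)=EZ$. The iteration \eqref{iter} is $y\mapsto\Psi(y)$, started at $0$.

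We have $U_y''\ge\frac45I$ and $U_y'(0)=\lambda+\zeta$, where $|\zeta|=|F'(y)-F''(y)y|\le Cd/\sqrt n$. Hence $U_y(z)-U_y(0)\ge\zeta\T z+\frac25|z|^2$ on $B$. The minimizer of $U_y$ on $B$ therefore has length at most $\frac52|\zeta|\le\frac12\sqrt d$. Lemma~\ref{l1} gives $(E|Z|^2)^{1/2}\le2\sqrt d$, so $\Psi$ maps the ball $|y|\le2\sqrt d$ into itself.

The derivative of $U_y(z)$ with respect to $y$ in a unit direction $u$ is $\frac12M[z-y,z-y]$ plus a term free of $z$, where $M=F'''(y)[u]$. By \eqref{P},
\[
|\Psi'(y)u|=\tfrac12|\Cov(Z,M[Z-y,Z-y])|\le2|M|\,(E|Z-y|^2)^{1/2}\le C\sqrt{d/n}.
\]
Thus $\Psi$ is a contraction. The last assertion follows from $|s(\xi)|\le4|\xi|/3$.
\end{proof}

We now come to the main result. If $X$ has a log-concave density, then $\Theta$ is open, because integrable log-concave functions decay exponentially. Also, every closed convex set $A$ with $P(S\in A)>0$ has nonempty interior and meets $n\mathcal X$. The next theorem therefore contains \eqref{main}.

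\begin{thm}\label{t2}
There is an absolute constant $C$ with the following property. Let $X$ have a log-concave density on $\R^d$, let $n\ge Cd$, and let $A$ be any set of the form \eqref{sets} that meets $n\mathcal X$. Then \eqref{iter} converges to a solution of \eqref{sp}, and every solution of \eqref{sp} gives
\[
|\log\{Q(A)/\hat Q(A)\}|\le Cd/n .
\]
\end{thm}

\begin{proof}
In this proof $C$ and $c$ are absolute. By Theorem~\ref{t1} and Proposition~\ref{p1}, it suffices to show that every $\theta\in\Theta$ is $L$-regular with an absolute $L$. Under $P_\theta$, the vector $Y$ is log-concave with mean $0$ and covariance $I$. We use three known facts about such vectors.
\begin{itemize}
\item[(F1)] For each unit vector $u$, the variable $u\T Y$ has a log-concave density bounded by $1$, and $P(|u\T Y|>x)\le e^{1-x}$ \cite[Section~5]{LV}.
\item[(F2)] Polynomials $q(Y)$ of degree at most two satisfy $\|q\|_4\le C\|q\|_2$, where $\|\cdot\|_p$ is the $L^p$ norm \cite[Theorem~7]{CW}.
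\item[(F3)] There is an absolute constant $C_P\ge1$ such that $\Var F(Y)\le C_PE|F'(Y)|^2$ for all locally Lipschitz $F\in L^2$ \cite[Theorem~1.1]{BKL}.
\end{itemize}

\emph{Condition (i).} Bounds on contracted cumulants at real arguments appear in \cite{BKL}. We need complex arguments and argue directly. For complex $|s|\le c$, fact (F1) gives $|Ee^{s\T Y}-1|\le\frac12$ and $\|w\|_4\le C$, where $w=e^{s\T Y}/Ee^{s\T Y}$. Put $\tilde Y=Y-k'(s)$ and $H=k''(s)$. Testing the identities $k'(s)=EwY$ and $H=Ew\tilde Y\tilde Y\T$ on unit vectors gives $|k'(s)|+\|H\|\le C$.

For a complex symmetric matrix $M$, let $q_M=\tilde Y\T M\tilde Y-\langle H,M\rangle$. By (F3), $\|q_M-Eq_M\|_2\le CC_P^{1/2}|M|$. Since $Ew=1$ and $Ewq_M=0$, we have $Eq_M=-Ew(q_M-Eq_M)$. Together with (F2), this gives
\begin{equation}\label{qM}
\|q_M\|_4\le CC_P^{1/2}|M|.
\end{equation}
Let $u$ be a unit vector and $N$ a second symmetric matrix. For a symmetric array $T$ with three indices, put $p_T=T[\tilde Y,\tilde Y,\tilde Y]-3T[H]\T\tilde Y$. The formulas for cumulants in terms of central moments read
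\begin{align*}
\langle k'''(s)[u],M\rangle&=E\,w\,(u\T\tilde Y)\,q_M,\\
\langle k''''(s)[M],N\rangle&=E\,w\,q_Mq_N-2\tr(MHNH),\\
\langle k''''(s)[u],T\rangle&=E\,w\,(u\T\tilde Y)\,(p_T-Ep_T).
\end{align*}
The constant $Ep_T$ may be subtracted because $Ew\tilde Y=0$. The $j$th partial derivative of $p_T$ is $3q_{T[e_j]}$, where $e_j$ is the $j$th coordinate vector. Thus (F3) and \eqref{qM} give $\|p_T-Ep_T\|_2\le CC_P|T|$. H\"older's inequality now yields
\[
|k'''(s)[u]|+|k''''(s)[u]|\le CC_P,\qquad|k''''(s)[M]|\le CC_P|M|\le CC_P\sqrt d\,\|M\|.
\]
Hence (i) holds with $L$ a large absolute multiple of $C_P$. Enlarging the multiple, we also have $k''(s)\ge I/2$ for real $|s|<1/L$.

\emph{Condition (ii).} Let $\eta$ be a log-concave random variable with variance $1$ and characteristic function $\chi$. Its density is unimodal and at most $1$, so $|\chi(x)|\le2/|x|$.

Now let $0<|x|\le4$, and let $\eta^*$ be an independent copy of $\eta$. The difference $\eta-\eta^*$ has density at most $1$ and lies in $[-2,2]$ with probability at least $\frac12$. At most three points of $(2\pi/x)\Z$ are within $0.01$ of that interval. With probability at least $0.44$, the difference is therefore at distance at least $0.01$ from $(2\pi/x)\Z$. It follows that
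\[
1-|\chi(x)|^2=E\{1-\cos x(\eta-\eta^*)\}\ge cx^2 .
\]
The two bounds give $|\chi(x)|\le(1+cx^2)^{-1/2}$ for all $x$.

The law of $Y$ tilted by a real $s$ with $|s|<1/L$ is log-concave with covariance at least $I/2$. Applying the last bound to its one-dimensional marginals gives $\rho_s(v)\le(1+c|v|^2)^{-1/2}$. This implies the first part of (ii). It also implies the second, since
\[
\int\rho_s(v)^{4d}\,dv\le(\pi/c)^{d/2}\,\frac{\Gamma(3d/2)}{\Gamma(2d)}\le(C/d)^{d/2}.\qedhere
\]
\end{proof}

Fact (F3) is the Kannan--Lov\'asz--Simonovits conjecture. It is proved in the preprint of Bizeul, Klartag and Lehec \cite{BKL}, using a criterion of Song and Zhang. Our constants are polynomial in $C_P$. The published bound $C_P\le C\log(3d)$ of \cite{Kl} therefore gives Theorem~\ref{t2}, independently of that preprint, with $C\{\log(3d)\}^C$ in place of $C$.

For a fixed distribution and a compact range, which is the setting of \cite{KL}, log-concavity is not needed.

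\begin{thm}\label{t3}
Fix the law of $X$ and a compact set $\mathcal C\subset\mathcal X$. In the continuous case, suppose that $X_1+\dots+X_j$ has a bounded density for some $j$. In the lattice case, suppose that the differences of support points of $X$ generate $\Z^d$. Then there is a constant $C_1$ such that, for $n\ge C_1$ and every set \eqref{sets} that meets $n\mathcal C$, the iteration \eqref{iter} converges, and its limit gives $|\log\{Q(A)/\hat Q(A)\}|\le C_1/n$.
\end{thm}

\begin{proof}
We show that all points of a compact subset of $\Theta$ are $L$-regular with a common $L$. Conditions (i) and (iii) follow from continuity and compactness. For large $L$, condition (ii) involves only laws $P_\theta$ with $\theta$ in a slightly larger compact subset of $\Theta$.

These laws have bounded third moments and covariances bounded below, which gives the first part of (ii) near $v=0$. The modulus of their characteristic function is jointly continuous in the tilt and the argument. It is less than $1$ at every nonzero argument, taken in $[-\pi,\pi]^d$ in the lattice case. This proves (ii) in the lattice case, where $D$ is bounded.

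In the continuous case, let $p$ be the bounded density of $X_1+\dots+X_j$, and let $p_\theta$ be its tilt. The $p_\theta$ form a compact subset of $L^1$, so their Fourier transforms tend to zero at infinity uniformly. This completes the first part of (ii). For $\gamma>1$ close to $1$, the quantity
\[
\int p_\theta^\gamma\le(\sup p)^{\gamma-1}\exp\{jK(\gamma\theta)-\gamma jK(\theta)\}
\]
is uniformly bounded. By the Hausdorff--Young inequality, a fixed power of $\rho_s$ has uniformly bounded integral. This gives the second part of (ii) for large $L$.

Since $\theta_0\in\mathcal T(\mathcal C)$, Proposition~\ref{p1} applies for large $n$. It places $\hat\theta$ in a fixed compact neighborhood of $\mathcal T(\mathcal C)$ in $\Theta$, and Theorem~\ref{t1} completes the proof.
\end{proof}

The orthant $\{x\ge n\bar x\}$ meets $n\mathcal C$ whenever $\bar x\in\mathcal C$. Theorem~\ref{t3} thus covers the orthants of \cite{KL}, on whichever face the dominating point lies. In the continuous case, the same constant serves for all other convex sets meeting $n\mathcal C$.

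\section{Approximation of multivariate conditional probabilities}\label{s4}

In a canonical exponential family, nuisance parameters are removed by conditioning on their sufficient statistics. Partition $S=(S_{(1)},S_{(2)})$ into blocks of lengths $d_0$ and $d-d_0\ge1$, and partition other vectors and matrices in the same way. The probability required is
\begin{equation}\label{cond}
P(S_{(1)}\in A_0\mid S_{(2)}=t)=Q(A_0\times\{t\})/Q(\R^{d_0}\times\{t\}).
\end{equation}
In the continuous case this is the version defined by the continuous joint density.

Suppose that $A=A_0\times\{t\}$ meets $n\mathcal X$. Let $\tilde\theta$ be the point $\theta_0$ constructed for the set $\R^{d_0}\times\{t\}$. By \eqref{dom}, $\tilde\theta_{(1)}=0$ and $nK'(\tilde\theta)_{(2)}=t$, so $\tilde\theta$ is the ordinary saddlepoint for the conditioning variables. The law $\nu_{\tilde\theta}$ is $N(\mu_{\tilde\theta},V_{\tilde\theta})$ conditioned on the second block being equal to its mean. It is therefore normal with mean $\mu_{\tilde\theta}$. Hence $\tilde\theta$ solves \eqref{sp}, its correction $\Delta$ is zero, and
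\[
\hat Q(\R^{d_0}\times\{t\})=\exp\{nK(\tilde\theta)-\tilde\theta_{(2)}\T t\}\det(2\pi\tilde V_{22})^{-1/2},\qquad\tilde V=V_{\tilde\theta}.
\]

Let $\hat\theta$ be the limit of \eqref{iter} for $A$, with $\mu$, $V$, $m$ and $\Delta$ as in \eqref{Q0} and \eqref{Delta}. Let $\Phi_t$ be the $d_0$-variate normal law with mean $m_{(1)}+V_{12}V_{22}^{-1}(t-m_{(2)})$ and covariance $V_{11}-V_{12}V_{22}^{-1}V_{21}$. The ratio of the two approximations is
\begin{align*}
\hat P(A_0\mid t)={}&\Phi_t(A_0)\,\omega(\hat\theta)\,\phi(t;m_{(2)},V_{22})\det(2\pi\tilde V_{22})^{1/2}\\
&\times\exp\bigl\{nK(\hat\theta)-\hat\theta\T\mu-nK(\tilde\theta)+\tilde\theta_{(2)}\T t+\tfrac12\hat\theta\T V\hat\theta+\Delta\bigr\}.
\end{align*}

\begin{thm}\label{t4}
There is an absolute constant $C$ such that, if $X$ has a log-concave density, $n\ge Cd$ and $A_0\times\{t\}$ meets $n\mathcal X$, then
\[
\Bigl|\log\frac{P(S_{(1)}\in A_0\mid S_{(2)}=t)}{\hat P(A_0\mid t)}\Bigr|\le\frac{Cd}n .
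\]
For a fixed continuous or lattice law as in Theorem~\ref{t3}, the left side is $O(n^{-1})$, uniformly over the sets \eqref{sets} that meet $n\mathcal C$.
\end{thm}

\begin{proof}
Apply Theorem~\ref{t2} or Theorem~\ref{t3} to the numerator and the denominator of \eqref{cond}. For the denominator, the iteration \eqref{iter} stays at $\tilde\theta$.
\end{proof}

In a log-concave family, the number of statistics of interest and the number of conditioning statistics may thus both grow at any rate $o(n)$. The conditioning value need not stay in a compact set.

\section{Four examples}\label{s5}

The first example shows that the order in Theorem~\ref{t2} is attained. Let $X$ have independent standard exponential coordinates, and let $A=[x,\infty)^d$. Equation \eqref{sp} separates over the coordinates, and both $Q$ and $\hat Q$ factorize. It therefore suffices to take $d=1$. Fix $n$ large enough for Theorem~\ref{t2} to apply, and let $x\to\infty$.

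Here $K(\theta)=-\log(1-\theta)$. Any solution of \eqref{sp} has $\mu\ge x$, $\hat\theta=1-n/\mu$ and $V=\mu^2/n$. For $x\ge4n$, the logarithmic derivative of the density of $\nu$ at $y\ge x$ is
\[
-\hat\theta+(\mu-y)/V\le-1+2n/\mu\le-\tfrac12 .
\]
Thus $\nu$ is stochastically below the law of $x$ plus an exponential variable with mean $2$. In particular, $\mu-x\le2$ and the third central moment of $\nu$ is bounded. Since $nK'''(\hat\theta)/V^3=2n/\mu^3$, we have $\Delta\to0$. Also $\hat\theta x=x-n+o(1)$. By dominated convergence,
\[
\hat Q(A)=e^\Delta\Bigl(\frac\mu n\Bigr)^n\int_x^\infty e^{-\hat\theta y}\phi(y;\mu,V)\,dy\sim\frac{x^{n-1}e^{-x}}{\sqrt{2\pi}\,n^{n-1/2}e^{-n}},
\]
whereas $Q(A)\sim x^{n-1}e^{-x}/(n-1)!$. In dimension $d$, Robbins' form of Stirling's formula \cite{Ro} now gives
\[
\frac d{12n+1}<\lim_{x\to\infty}\log\frac{\hat Q(A)}{Q(A)}<\frac d{12n}.
\]
Consequently, as $n\to\infty$, the relative error of $\hat Q$ tends to zero uniformly over log-concave laws and convex sets if and only if $d/n\to0$.

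The second example compares $\hat Q$ with the approximation of \cite{KL}. Keep the same law and take $A=[n,\infty)^d$. Then $P(S\in A)=p_n^d$, where the one-term Edgeworth expansion gives $p_n=\frac12-(3\sqrt{2\pi n})^{-1}+O(n^{-1})$. In \cite[Section~2]{KL}, the inversion integral is split into terms indexed by subsets of the coordinates, and the terms $I^\varnothing$ and $I^{\{j\}}$ are retained. Here the integrand factorizes and all signed roots are zero. Evaluated exactly, the retained terms are $I^\varnothing=2^{-d}$ and $I^{\{j\}}=2^{-d}(2p_n-1)$. If $d/\sqrt n\to\gamma>0$, then
\[
\frac{I^\varnothing+\sum_jI^{\{j\}}}{P(S\in A)}=\frac{1+d(2p_n-1)}{(2p_n)^d}\longrightarrow(1-\beta)e^\beta<1,\qquad\beta=\frac{2\gamma}{3\sqrt{2\pi}}.
\]
The limit is negative when $\beta>1$. This does not contradict \cite{KL}, where $d$ is fixed. In the same regime, the relative error of $\hat Q$ is $O(n^{-1/2})$.

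The third example has dependent coordinates. Let the $j$th coordinate of $X$ be $\eta_j+\eta_{j+1}$, where $\eta_1,\dots,\eta_{d+1}$ are independent standard exponential variables. For $d=2$ this is the first example of \cite{KL}. As a linear image of full rank of a log-concave vector, $X$ has a log-concave density. Theorems~\ref{t2} and \ref{t4} therefore apply at all thresholds, and also to sets such as $\{x:x_1\le\dots\le x_d,\ |x|\le y\}$. The smallest eigenvalue of the covariance matrix of $X$ is of order $d^{-2}$, but it does not enter the bound.

The fourth example is a lattice law of growing dimension. Let $X=W\eta$, where $\eta$ has independent Bernoulli coordinates and $W$ is an integer matrix whose first $d$ columns form the identity. Suppose that $\|W\|\le\gamma$. Under every $P_\theta$, the coordinates of $\eta$ remain independent Bernoulli variables. We claim that $\theta$ is $L$-regular, with $L$ depending only on $\gamma$ and $\delta$, if their success probabilities lie in $[\delta,1-\delta]$.

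Indeed, $\delta(1-\delta)I\le\Sigma\le\gamma^2I$, which gives (iii). For small complex $s$, the arrays $k'''(s)$ and $k''''(s)$ arise from diagonal arrays with bounded entries by applying the bounded matrix $\Sigma^{-1/2}W$ to each index. This gives (i). The first $d$ coordinates of $\eta$ alone give $\rho_s(v)\le e^{-c|v|^2}$ on $D$, with $c=c(\gamma,\delta)$, which gives (ii). If the success probabilities lie in $[\delta,1-\delta]$ at $\theta_0$, then by Proposition~\ref{p1} they lie in $[\delta/2,1-\delta/2]$ at $\hat\theta$ once $n/d$ is large. Theorem~\ref{t1} then gives a relative error of at most $C(\gamma,\delta)\,d/n$ for every such rectangle.

\end{document}
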